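# Max-Min SINR Distribution for a Multi-User SIMO Interference Channel with Independently Fading Receivers Is Given by a Volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a $K$-user single-input multi-output (SIMO) interference channel with $L$ antennas per receiver. For every channel realization, the powers and linear receive beamformers are chosen to maximize the minimum signal to interference plus noise ratio (SINR) under individual power constraints. We determine the distribution of the optimal value, assuming only that the channels seen by different receivers are independent. The probability of reaching a target SINR equals the volume of the region of per-user success probabilities achievable with powers fixed in advance. Under independent Rayleigh fading, this gives an explicit $K$-fold integral, an equivalent scalar network, and a closed form for single-antenna tree networks in the high-SNR limit. For i.i.d. Rayleigh fading, we prove that the high-SNR median is exactly 0 dB when $K=2L$, and that the optimal value has Gaussian fluctuations of order $1/K$ when the SNR is fixed and $L/K\to\alpha\in(0,1)$.

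**Index Terms**

Beamforming, max-min fairness, outage probability, power control, SIMO interference channel.

## I. Introduction

In a fading interference channel, the best SINR that can be guaranteed to all users is a random variable. Its distribution describes the outage performance of the optimal linear transceiver. For the SIMO channel, Liu, Hong, and Dai [1] showed that each realization can be solved by bisection over semidefinite programs, and they estimated the mean optimal value by solving 200 random instances. We ask whether the distribution itself can be found exactly.

Much is known when the powers do not depend on the fading. The exact SINR distribution of the linear minimum mean square error (LMMSE) receiver in Rayleigh fading was found in [2], and its large-system fluctuations were studied in [3]. The references [4], [5] choose powers from the channel statistics to meet outage constraints. These results do not apply directly to the optimal powers, which depend on every channel in the network. Even with one antenna and no noise, the optimal value is the reciprocal spectral radius of a random matrix [6]. Deterministic large-system approximations for max-min beamforming were obtained in [7]–[9]. The feasibility of power control on lattices with random erasures was analyzed in [10], with exact results for the Wyner model. We are not aware of an exact distribution of the max-min SINR for a general number of users, or of a limit theorem for its fluctuations.

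We prove that, when the receivers fade independently, the distribution of the max-min SINR is determined by the *fixed-power* distributions of the individual SINRs, through a volume formula. We then derive a sharp limit on the gain of instantaneous power control, exact formulas for Rayleigh fading, and a central limit theorem for the simulation model of [1].

The proof combines the monotonicity and scalability of standard interference functions [11] with Lindeberg's device of replacing independent inputs one at a time. Here each replacement incurs no error. A discrete relative is the equivalence of threshold and cascade models in [12].

## II. Problem Formulation

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Denote by $\mathbf h_{kj}\in\mathbb C^L$ the channel from transmitter $j$ to receiver $k$, and by $\sigma_k^2>0$ the noise power at receiver $k$. With power vector $\mathbf p$ and interference treated as noise, the LMMSE beamformer maximizes the SINR of user $k$ and attains

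$$s_k(\mathbf p)=p_k\mathbf h_{kk}^\dagger\Big(\sigma_k^2\mathbf I+\sum_{j\ne k}p_j\mathbf h_{kj}\mathbf h_{kj}^\dagger\Big)^{-1}\mathbf h_{kk}.\tag{1}$$

Given budgets $P_k>0$, the optimal value of the transceiver design problem in [1] is therefore

$$\gamma^*=\max_{\mathbf p\in\mathcal P}\min_{k\in\mathcal K}s_k(\mathbf p),\qquad \mathcal P=\prod_{k\in\mathcal K}[0,P_k].\tag{2}$$

We say that the receivers *fade independently* if the random matrices $\mathbf H_k=[\mathbf h_{k1},\dots,\mathbf h_{kK}]$, $k\in\mathcal K$, are independent. The distribution of each $\mathbf H_k$ is arbitrary.

Fix a target $\gamma>0$. For a deterministic $\mathbf p$, let

$$F_k(\mathbf p)=\Pr\big(s_k(\mathbf p)\ge\gamma\big),\qquad \mathbf F=(F_1,\dots,F_K).$$

The region of success probabilities achievable with fixed powers is

$$\mathcal R=\{\mathbf t\in(0,1]^K:\ \mathbf t\le\mathbf F(\mathbf p)\text{ for some }\mathbf p\in\mathcal P\}.\tag{3}$$

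Vector inequalities are componentwise, and $\mathbf p\wedge\mathbf q$ is the componentwise minimum.

## III. Distribution Analysis

In this section, we show that $\Pr(\gamma^*\ge\gamma)$ is the Lebesgue volume of $\mathcal R$. We work with general constraint sets, since the argument will be applied to a second network in Section IV.

Call a closed set $A\subseteq\mathbb R_+^K$ *$k$-standard* if $p_k>0$ on $A$ and, for every $c\ge1$,

$$\mathbf p\in A,\quad q_k\ge cp_k,\quad 0\le q_j\le cp_j\ (j\ne k)\quad\Longrightarrow\quad\mathbf q\in A.\tag{4}$$

A *random $k$-standard set* is a family of $k$-standard sets $A_k(\omega_k)$, indexed by a finite-dimensional random vector $\omega_k$, whose graph $\{(\omega_k,\mathbf p):\mathbf p\in A_k(\omega_k)\}$ is closed.

*Proposition 3.1:* Let $A_k$ be a random $k$-standard set for each $k\in\mathcal K$, with $\omega_1,\dots,\omega_K$ independent. Put $F_k(\mathbf p)=\Pr(\mathbf p\in A_k)$ and define $\mathcal R$ by (3). Then

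$$\Pr(\mathcal P\cap A_1\cap\dots\cap A_K\ne\emptyset)=\operatorname{vol}(\mathcal R).$$

The proof rests on the following lemma. Once all other receivers are fixed, one user's constraint needs to be tested at only one power vector, and that vector does not depend on the constraint.

*Lemma 3.1:* Fix $k$. Let $A_j$ be $j$-standard for each $j\neq k$, and suppose that $B=\mathcal P\cap\bigcap_{j\ne k}A_j$ is nonempty. There is a point $\bar{\mathbf p}\in B$ such that, for every $k$-standard set $A$,

$$A\cap B\ne\emptyset\quad\Longleftrightarrow\quad\bar{\mathbf p}\in A.$$

*Proof:* Each $A_j$ is closed under $\wedge$. Indeed, if $\mathbf p,\mathbf q\in A_j$ and $p_j\le q_j$, then (4) with $c=1$ gives $\mathbf p\wedge\mathbf q\in A_j$.

Among the points of the compact set $B$ with the largest $k$-th entry, choose $\bar{\mathbf p}$ with the smallest sum of entries. Suppose that $\mathbf p\in A\cap B$, and put $c=\bar p_k/p_k\ge1$. By (4), $c\mathbf p\in A_j$ for all $j\ne k$. Hence $\mathbf q=\bar{\mathbf p}\wedge c\mathbf p$ belongs to $B$.

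Since $q_k=\bar p_k$ and $\mathbf q\le\bar{\mathbf p}$, the choice of $\bar{\mathbf p}$ forces $\mathbf q=\bar{\mathbf p}$. Thus $\bar{\mathbf p}\le c\mathbf p$, with equality in entry $k$, and (4) gives $\bar{\mathbf p}\in A$. The converse is immediate. ■

*Proof of Proposition 3.1:* Let $U_1,\dots,U_K$ be uniform on $(0,1]$, independent of each other and of the $\omega_k$. Define

$$A_k'=\{\mathbf p\in\mathbb R_+^K:F_k(\mathbf p)\ge U_k\}.$$

The function $F_k$ is upper semicontinuous by the reverse Fatou lemma. It vanishes when $p_k=0$, and it satisfies $F_k(\mathbf q)\ge F_k(\mathbf p)$ for $\mathbf p,\mathbf q$ related as in (4). Hence $A_k'$ is a random $k$-standard set, and $\Pr(\mathbf p\in A_k')=F_k(\mathbf p)$.

We replace $A_k$ by $A_k'$ successively for $k=1,\dots,K$. Each intersection event is measurable, being the projection of a closed set along the compact factor $\mathcal P$.

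At step $k$, condition on the other $K-1$ current sets, and let $B$ be their intersection with $\mathcal P$. If $B$ is empty, the conditional probability of a nonempty intersection is zero before and after the replacement. Otherwise, Lemma 3.1 and independence show that it equals $F_k(\bar{\mathbf p})$ in both cases. By Fubini's theorem, the replacement does not change the probability.

After the last step, the intersection is nonempty exactly when $\mathbf U\in\mathcal R$. This has probability $\operatorname{vol}(\mathcal R)$. ■

*Theorem 3.1:* If the receivers fade independently, then for all $K$, $L$, and $\gamma>0$,

$$\Pr(\gamma^*\ge\gamma)=\operatorname{vol}(\mathcal R).\tag{5}$$

*Proof:* If $c\ge1$ and $q_j\le cp_j$ for $j\neq k$, the matrix being inverted in (1) at $\mathbf q$ is at most $c$ times the one at $\mathbf p$ in the semidefinite order. If also $q_k\ge cp_k$, it follows that $s_k(\mathbf q)\ge s_k(\mathbf p)$. Moreover, $s_k$ is continuous in $(\mathbf H_k,\mathbf p)$ and vanishes when $p_k=0$. Proposition 3.1 therefore applies to $A_k=\{\mathbf p:s_k(\mathbf p)\ge\gamma\}$. ■

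The same proof covers unequal targets and unequal numbers of antennas. It also covers any compact downward-closed set $\mathcal P\subseteq\mathbb R_+^K$, such as a total power constraint.

Formula (5) limits the benefit of adapting the powers to the fading. Let $Q=\max_{\mathbf p\in\mathcal P}\prod_kF_k(\mathbf p)$ be the best probability of serving all users with fixed powers.

*Corollary 3.1:* If the receivers fade independently and $Q>0$, then

$$Q\le\Pr(\gamma^*\ge\gamma)\le Q\sum_{i=0}^{K-1}\frac{(\ln(1/Q))^i}{i!}.\tag{6}$$

The upper bound is sharp over the class of independently fading receivers.

*Proof:* The lower bound is clear. The region $\mathcal R$ lies in $\{\mathbf t\in(0,1]^K:\prod_kt_k\le Q\}$. The volume of this set is the right side of (6), because $-\sum_k\ln U_k$ has the gamma distribution with shape $K$.

For sharpness, take $L=1$, $P_k=1$, $\sigma_k^2=\sigma^2$, and $\gamma>1$. Let $|h_{kk}|^2=1/U_k$ and $h_{k,k+1}=1$, with indices modulo $K$, and let all other channels vanish. Then

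$$F_k(\mathbf p)=\min\Big\{1,\frac{p_k}{\gamma(\sigma^2+p_{k+1})}\Big\},\qquad Q=\big(\gamma(1+\sigma^2)\big)^{-K}.$$

As $\sigma\downarrow0$, we have $\gamma^*\uparrow(\prod_kU_k)^{-1/K}$. Both $\Pr(\gamma^*\geq\gamma)$ and the upper bound converge to $\Pr(\prod_kU_k\le\gamma^{-K})$. ■

## IV. Rayleigh Fading Channels

From now on, the vectors $\mathbf h_{kj}\sim\mathcal{CN}(\mathbf 0,\beta_{kj}\mathbf I)$ are independent, with $\beta_{kk}>0$ and $\beta_{kj}\ge0$. For $p_k>0$, put

$$a=\frac{\gamma\sigma_k^2}{\beta_{kk}p_k},\qquad b_j=\frac{\gamma\beta_{kj}p_j}{\beta_{kk}p_k}\quad(j\neq k).$$

The formula of Gao, Smith, and Clark [2] can be written as

$$F_k(\mathbf p)=\sum_{m=0}^{L-1}[z^m]\Big(e^{a(z-1)}\prod_{j\ne k}\frac{1+b_jz}{1+b_j}\Big)=\Pr(N\le L-1).\tag{7}$$

Here $[z^m]$ extracts the coefficient of $z^m$, and $N=Z+\sum_{j\ne k}B_j$. The summands are independent, $Z$ is Poisson with mean $a$, and $B_j$ is Bernoulli with $\Pr(B_j=1)=b_j/(1+b_j)$.

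We also introduce a scalar network. Let $\xi_{kj}$, $j\neq k$, be i.i.d. with $\Pr(\xi_{kj}\le x)=x/(1+x)$ for $x>0$. Independently for each $k$, let $T_{k1}<\dots<T_{kL}$ be the first $L$ points of a unit-rate Poisson process. Define

$$I_k(\mathbf p)=L\text{-th largest of the numbers }\ \frac{\beta_{kj}p_j}{\xi_{kj}}\ (j\ne k),\quad\frac{\sigma_k^2}{T_{ki}}\ (1\le i\le L),\tag{8}$$

and

$$\tilde\gamma^*=\max_{\mathbf p\in\mathcal P}\min_{k\in\mathcal K}\frac{\beta_{kk}p_k}{I_k(\mathbf p)}.$$

In this network, each receiver removes its $L-1$ strongest disturbances at no cost and is affected only by the next strongest.

*Theorem 4.1:* Under independent Rayleigh fading, the following statements hold.

(a) Let $\mathbf J=[\partial F_k/\partial p_j]$ be the Jacobian of the functions (7). Then

$$\Pr(\gamma^*\ge\gamma)=\int_{\mathcal P}\det\mathbf J(\mathbf p)\,d\mathbf p.\tag{9}$$

On the event $\gamma^*\ge\gamma$, the least power vector meeting the target has sub-probability density $\det\mathbf J$ on $\mathcal P$.

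(b) The random variables $\gamma^*$ and $\tilde\gamma^*$ have the same distribution.

*Proof:* (a) The map $\mathbf F$ is smooth on the positive orthant. Each $F_k$ is nonincreasing in every $b_j$, and $\partial F_k/\partial a=-\Pr(N=L-1)<0$. Hence

$$\frac{\partial F_k}{\partial p_j}\le0\quad(j\ne k),\qquad\sum_jp_j\frac{\partial F_k}{\partial p_j}=a\Pr(N=L-1)>0.$$

Thus $\mathbf J\operatorname{diag}(\mathbf p)$ is strictly diagonally dominant with positive diagonal, and $\det\mathbf J>0$.

To see that $\mathbf F$ is injective, take distinct positive vectors $\mathbf p,\mathbf q$. After interchanging them if necessary, $\max_jq_j/p_j>1$, with the maximum attained at some $k$. Passing from $\mathbf p$ to $\mathbf q$ strictly decreases $a$ and increases no $b_j$ at receiver $k$. Hence $F_k(\mathbf q)>F_k(\mathbf p)$.

Next, given $\mathbf t\in\mathcal R$, minimize $\sum_kp_k$ over the compact set $\{\mathbf p\in\mathcal P:\mathbf F(\mathbf p)\ge\mathbf t\}$. The minimizer is positive and satisfies $\mathbf F(\mathbf p)=\mathbf t$, since a user with a strict inequality could lower its power. Therefore $\mathcal R$ is the image under $\mathbf F$ of the positive vectors in $\mathcal P$. A change of variables in (5) gives (9).

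Finally, a nonempty feasible set is compact and closed under $\wedge$, so it has a least element $\hat{\mathbf p}$. For $\mathbf 0<\mathbf x\in\mathcal P$, the event that $\hat{\mathbf p}$ exists and $\hat{\mathbf p}\le\mathbf x$ is the event that the target is feasible with budgets $\mathbf x$. Applying (9) to these budgets gives the density.

(b) The sets $\{\mathbf p:\beta_{kk}p_k\ge\gamma I_k(\mathbf p)\}$ are independent random $k$-standard sets. For $p_k>0$, the defining inequality holds exactly when at most $L-1$ of the events $\xi_{kj}<b_j$ and $T_{ki}<a$ occur. By (7), this has probability $F_k(\mathbf p)$. Proposition 3.1 now gives $\Pr(\tilde\gamma^*\ge\gamma)=\Pr(\gamma^*\ge\gamma)$ for every $\gamma>0$. ■

We next consider the high-SNR limit, in which all noise powers decrease to zero. Then $\gamma^*$ increases to a limit $\gamma_\infty\in(0,\infty]$. Interchanging the suprema over noise levels and powers, we see from Theorem 4.1(b) that $\gamma_\infty$ has the distribution of

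$$\tilde\gamma_\infty=\sup_{\mathbf p>\mathbf 0}\min_{k\in\mathcal K}\frac{\beta_{kk}p_k}{I_k^0(\mathbf p)}.\tag{10}$$

Here $I_k^0$ is (8) with the noise terms set to zero.

*Corollary 4.1:* Let $L=1$, and let $\mathbf A$ have zero diagonal and off-diagonal entries $|h_{kj}|^2/|h_{kk}|^2$. Its spectral radius $\rho(\mathbf A)=1/\gamma_\infty$ satisfies

$$\rho(\mathbf A)\ \overset{d}{=}\ \max_C\Big(\prod_{(k,j)\in C}\frac{\beta_{kj}}{\beta_{kk}\xi_{kj}}\Big)^{1/|C|},\tag{11}$$

where $C$ ranges over the simple directed cycles on $\mathcal K$ of length at least two. If the graph joining $k$ and $j$ whenever $\beta_{kj}+\beta_{jk}>0$ is a forest, then

$$\Pr(\gamma_\infty\ge\gamma)=\prod_{k<j}\varphi\Big(\frac{\gamma^2\beta_{kj}\beta_{jk}}{\beta_{kk}\beta_{jj}}\Big),\qquad\varphi(z)=\frac{1-z+z\ln z}{(1-z)^2},\tag{12}$$

with $\varphi(0)=1$ and $\varphi(1)=1/2$.

*Proof:* The Collatz–Wielandt formula gives $1/\gamma_\infty=\inf_{\mathbf p>\mathbf 0}\max_k(\mathbf{Ap})_k/p_k=\rho(\mathbf A)$. With $w_{kj}=\beta_{kj}/(\beta_{kk}\xi_{kj})$, (10) gives

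$$1/\tilde\gamma_\infty=\inf_{\mathbf p>\mathbf 0}\max_{k\ne j}w_{kj}p_j/p_k.$$

This is the classical expression for the maximum geometric cycle mean. Multiplying around a cycle proves one inequality. For the other, let $\lambda$ exceed every cycle mean, and let $p_k$ be the largest product of the weights $w/\lambda$ along a walk from $k$, including the empty walk. Then $w_{kj}p_j\le\lambda p_k$. This proves (11).

In a forest, only cycles of length two can have positive weight, and these use disjoint sets of the $\xi_{kj}$. Formula (12) follows from

$$\Pr(\xi_{kj}\xi_{jk}\ge z)=\int_0^\infty\frac{x\,dx}{(x+z)(1+x)^2}=\varphi(z).\qquad■$$

Independence of the receivers cannot be dropped from Theorem 3.1. Take $K=2$, $L=1$, and all $\beta_{kj}=1$. With independent receivers, (12) gives $\Pr(\gamma_\infty\ge\gamma)=\varphi(\gamma^2)$. If instead $\mathbf H_1=\mathbf H_2$, the functions $F_k$ are unchanged, but $\gamma_\infty=1$ almost surely.

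*Corollary 4.2:* Let all $\beta_{kj}=1$ and $1\le L\le K-1$. Then $\gamma_\infty=\gamma_\infty(K,L)$ has a continuous distribution, and

$$\gamma_\infty(K,L)\ \overset{d}{=}\ 1/\gamma_\infty(K,K-L).$$

In particular, $\Pr(\gamma_\infty(2L,L)\ge1)=1/2$ for every $L$.

*Proof:* The variables $\Lambda_{kj}=\ln\xi_{kj}$ are symmetric about zero. By (10), $\ln\tilde\gamma_\infty=\sup_{\mathbf x}\min_kS_k(\mathbf x)$, where

$$S_k(\mathbf x)=x_k-\big(L\text{-th largest of }x_j-\Lambda_{kj},\ j\ne k\big).$$

We first find a point at which all $S_k$ agree. Let $\bar S$ be their average, let $M=\max|\Lambda_{kj}|$, and let $\Pi$ be the projection onto $[0,2M+1]^K$. By Brouwer's theorem, $\mathbf x\mapsto\Pi(\mathbf x-\mathbf S(\mathbf x)+\bar S(\mathbf x)\mathbf 1)$ has a fixed point $\mathbf x$.

If $S_i>\bar S>S_k$ at this point, then $x_i=0$ and $x_k=2M+1$. Writing $x_{[L]}$ for the $L$-th largest entry of $\mathbf x$, and using $L\le K-1$, we get

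$$S_i\le M-x_{[L]}<M+1-x_{[L]}\le S_k,$$

a contradiction. Hence all $S_k(\mathbf x)$ have a common value $\theta$. For any $\mathbf x'$, an index $k$ minimizing $x_k'-x_k$ satisfies $S_k(\mathbf x')\le\theta$. Thus $\ln\tilde\gamma_\infty=\theta$.

Replacing $(\mathbf x,\Lambda,L)$ by $(-\mathbf x,-\Lambda,K-L)$ negates every $S_k$, and hence negates $\theta$. This proves the identity in distribution.

Finally, each $k$ has some $j\ne k$ with $\theta=x_k-x_j+\Lambda_{kj}$. Following these indices shows that $\theta$ is the average of the $\Lambda_{kj}$ along a simple cycle. There are finitely many such averages, each with a continuous distribution, so $\theta$ has no atoms. ■

## V. Large System Analysis

In this section, we use the simulation model of [1], namely $\beta_{kj}=1$, $P_k=1$, and $\sigma_k^2=\sigma^2$, and let the network grow. At full power, each user's log-SINR fluctuates on the scale $K^{-1/2}$. The optimal common value fluctuates only on the scale $1/K$.

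*Theorem 5.1:* In this model, let $\sigma^2>0$ be fixed, and let $K\to\infty$ with $L/K\to\alpha\in(0,1)$. Then

$$K\Big(\ln\gamma^*-\ln\frac{L-1}{K-L-1}\Big)\ \xrightarrow{\ d\ }\ \mathcal N\Big(-\frac{\sigma^2}{(1-\alpha)^2},\ \frac1{\alpha(1-\alpha)}\Big).\tag{13}$$

To prove the theorem, we compare (7) with a binomial distribution. Put $n=K-1$, $\delta=K^{-2/5}$, $y_0=\ln(L/(K-L))$, and

$$G(y)=\Pr\Big(\operatorname{Bin}\Big(n,\frac{e^y}{1+e^y}\Big)\le L-1\Big).$$

The function $G$ is continuous and strictly decreasing from $1$ to $0$.

*Lemma 5.1:* Fix $C,\epsilon>0$. Let $N=Z+\sum_{j=1}^nB_j$ be as in (7), with $0\le a\le C$ and $|\ln b_j-y_0|\le C\delta$. Let $\bar y$ and $v$ be the empirical mean and variance of the $\ln b_j$, and suppose that $v\le C/K$. Define

$$\hat y=\bar y+\Big(\frac12-\alpha\Big)v+\frac{a}{K\alpha(1-\alpha)}.$$

For all large $K$, uniformly over these data,

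$$G(\hat y+\epsilon/K)\le\Pr(N\le L-1)\le G(\hat y-\epsilon/K).$$

*Proof:* Write $f_m=\Pr(N=m)$, $r_m=f_m/f_{m-1}$, and $q_j=\Pr(B_j=1\mid N=m)$. We have

$$\mathbb E[Z;N=m+1]=af_m,\qquad\Pr(B_j=1,N=m+1)=b_j\Pr(B_j=0,N=m).$$

These identities give

$$(m+1)r_{m+1}=a+\sum_jb_j(1-q_j),\qquad\sum_j(1-q_j)=n-m+\frac a{r_m}.\tag{14}$$

All estimates below are uniform for $m=L+O(K^{2/3})$. Since $b_j=\alpha/(1-\alpha)+o(1)$, (14) first gives $r_m\ge1-o(1)$. Substituting this bound back into (14) gives $r_m=1+o(1)$.

The same argument applies to $g_m=\Pr(N-B_i-B_j=m)$ for $i\ne j$. Since $f_m$ is a convex combination of $g_m,g_{m-1},g_{m-2}$, we have $g_{m-1}/f_m=1+o(1)$. Consequently,

$$q_j-q_i=\frac{b_j-b_i}{(1+b_i)(1+b_j)}\,\frac{g_{m-1}}{f_m}=\big((1-\alpha)^2+o(1)\big)(b_j-b_i).$$

Let $\bar b$ be the average of the $b_j$. Since $b_j-b_i=(1+o(1))\bar b\,(\ln b_j-\ln b_i)$ and $nv=O(1)$,

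$$\sum_j(b_j-\bar b)q_j=\frac1n\sum_{i<j}(b_j-b_i)(q_j-q_i)=\alpha^2nv+o(1).$$

Thus (14) becomes

$$(m+1)r_{m+1}=\bar b(n-m)+\frac a{1-\alpha}-\alpha^2nv+o(1).$$

Now $\bar b(n-m)=(\alpha+o(1))K$ and $\ln\bar b=\bar y+v/2+o(1/K)$. Therefore

$$r_{m+1}=\frac{n-m}{m+1}\exp\big(\hat y+o(1/K)\big).\tag{15}$$

For a binomial variable with log-odds $y$, the corresponding ratio is $e^y(n-m)/(m+1)$. Condition $N$ and the two binomial variables with log-odds $\hat y\pm\epsilon/(2K)$ on the window $|m-L|\le K^{2/3}$. By (15), the conditioned $N$ lies between the other two in likelihood-ratio order, and hence in stochastic order.

All three unconditioned variables have mean $L+O(K^{3/5})$. By Hoeffding's inequality and the Poisson tail bound, each leaves the window with probability at most $e^{-cK^{1/3}}$, for some $c>0$. Hence

$$G\Big(\hat y+\frac\epsilon{2K}\Big)-2e^{-cK^{1/3}}\le\Pr(N\le L-1)\le G\Big(\hat y-\frac\epsilon{2K}\Big)+2e^{-cK^{1/3}}.$$

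It remains to absorb the error terms. For $y=y_0+O(\delta)$ and $\pi=e^y/(1+e^y)$,

$$-G'(y)=L(1-\pi)\Pr(\operatorname{Bin}(n,\pi)=L)\ge\frac{L(1-\pi)}{n+1}e^{-nD(L/n\|\pi)}\ge e^{-O(K^{1/5})},$$

where $D$ is the binary relative entropy. A further shift of $\epsilon/(2K)$ in the argument of $G$ therefore exceeds the error terms for large $K$. ■

*Proof of Theorem 5.1:* Fix $z\in\mathbb R$ and $\epsilon>0$, and take $\gamma=\exp(y_0+z/K)$. By Theorem 3.1, $\Pr(\gamma^*\ge\gamma)=\Pr(\mathbf U\in\mathcal R)$ for i.i.d. uniform $U_k$.

Let $Y_k=G^{-1}(U_k)$, so that $\Pr(Y_k\ge y)=G(y)$. Then $e^{Y_k}$ is distributed as a ratio of independent gamma variables with shapes $L$ and $K-L$. The $r$-th cumulant of $Y_k$ is therefore $\psi^{(r-1)}(L)+(-1)^r\psi^{(r-1)}(K-L)$, where $\psi$ is the digamma function. With $\tau^2=1/(\alpha(1-\alpha))$, this gives

$$K(\mathbb EY_k-y_0)\to-\Big(\frac12-\alpha\Big)\tau^2,\qquad K\operatorname{Var}Y_k\to\tau^2,\qquad\mathbb E|Y_k-\mathbb EY_k|^{2s}=O(K^{-s})$$

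for every fixed integer $s\ge1$.

Let $\bar Y$ and $V$ be the empirical mean and variance of the $Y_k$. Lyapunov's central limit theorem and Chebyshev's inequality give

$$K(\bar Y-y_0)\xrightarrow{\ d\ }\mathcal N\Big(-\Big(\frac12-\alpha\Big)\tau^2,\tau^2\Big),\qquad KV\to\tau^2\ \text{in probability}.\tag{16}$$

The moment bound with $s=6$ shows that $\max_k|Y_k-y_0|\le\delta$ with probability tending to one. We work on this event, intersected with $KV\le2\tau^2$.

Choose $p_k=\exp(\min_jY_j-Y_k)$. Then $\mathbf p\in\mathcal P$ and $\max_kp_k=1$. At receiver $k$ we have $\ln b_j=\ln\gamma+Y_k-Y_j$. Thus, uniformly in $k$,

$$\bar y=\ln\gamma+Y_k-\bar Y+o(1/K),\qquad v=V+o(1/K),\qquad a=\frac{\sigma^2\alpha}{1-\alpha}+o(1).$$

Lemma 5.1 applies with

$$\hat y=Y_k+\ln\gamma-\Theta+o(1/K),\qquad\Theta=\bar Y-\Big(\frac12-\alpha\Big)V-\frac{\sigma^2}{K(1-\alpha)^2}.$$

If $\ln\gamma\le\Theta-2\epsilon/K$, the lemma gives $F_k(\mathbf p)\ge G(Y_k)=U_k$ for every $k$. Hence $\mathbf U\in\mathcal R$.

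If $\ln\gamma\ge\Theta+2\epsilon/K$, it gives $F_k(\mathbf p)<U_k$ for every $k$. We claim that $\mathbf U\notin\mathcal R$ in this case. Given a positive $\mathbf p'\in\mathcal P$, let $c=\max_jp_j/p_j'$ be attained at $k$. Since $\max_jp_j=1$, we have $c\ge1$, and (4) yields $F_k(\mathbf p')\le F_k(\mathbf p)<U_k$. A vector with a zero entry cannot satisfy $\mathbf F\ge\mathbf U$ either, which proves the claim.

Since $z$ and $\epsilon$ are arbitrary, $K(\ln\gamma^*-y_0)$ has the same limiting distribution as $K(\Theta-y_0)$. By (16), this limit is normal with variance $\tau^2$ and mean $-(1-2\alpha)\tau^2-\sigma^2/(1-\alpha)^2$. Finally,

$$K\Big(\ln\frac{L-1}{K-L-1}-y_0\Big)\to-(1-2\alpha)\tau^2,$$

which gives (13). ■

## VI. Conclusion

When the receivers of a SIMO interference channel fade independently, the probability that optimal power control and beamforming meet an SINR target equals the volume of the fixed-power success region. Under independent Rayleigh fading, this identity gives an explicit integral and an equivalent scalar network. It also leads to high-SNR closed forms for special networks and to a central limit theorem for the i.i.d. model. We do not claim that the volume can be evaluated exactly in polynomial time. The identity can fail when several users share a receiver, and the distribution in that setting is not addressed here.
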